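\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\newcommand{\Width}{\textnormal{\textsc{Width}}}

\title{The Minimax Regret of MNL Assortment Optimization with Resource Constraints, for Every Downward-Closed Assortment Family}
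\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online assortment optimization under an unknown MultiNomial Logit (MNL) choice model and resource constraints, and ask how the regret depends on the family $\cS$ of allowed assortments. With $N$ products and $T$ customers, the known general bounds have order $\sqrt{NT}$ whatever the family. We determine the minimax regret, up to logarithmic factors, for every family that is closed under removing products. For long horizons and non-degenerate capacities, it equals $\Gamma_T(\cS)\sqrt T$, where $\Gamma_T(\cS)$ is a Gaussian width of the set system $\cS$. One policy attains this rate for all families, and it runs in polynomial time given a maximum-weight oracle for $\cS$. The matching lower bound uses inventories to stop the seller from concentrating her experiments. For natural families, $N$ is replaced by a fractional covering number, a number of brands, or an induced matching number.
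\end{abstract}

\section{Introduction}
An online seller shows each customer an assortment of products. She does not know how customers choose, every sale uses up resources, and not every assortment may be shown. A page has a limited number of slots, a contract may limit the number of brands on display, and some products may not appear together. These rules define a family $\cS$ of allowed assortments, which is usually exponentially large.

Cheung and Simchi-Levi \cite{CS17} formulated this problem for the MNL choice model with a general family $\cS$. They showed that the regret can be sublinear in both $T$ and $|\cS|$. Later work brought the bound down to $\tilde O(\sqrt{NT})$ \cite{AGP21,MWZ21}. This does not tell us how much a given family costs to learn. The rate $\sqrt{NT}$ is necessary when at most $N/4$ products can be shown \cite{CW18}. Yet with no resources, the largest family of all, in which every assortment is allowed, has regret only $\sqrt T$ \cite{CWZ18}. So neither $N$ nor $|\cS|$ is the right measure.

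In this paper, we identify the right measure. We define a number $\Gamma_T(\cS)$ from the set system and the horizon alone, with no reference to prices, utilities, resources or policies. We prove that the minimax regret is
\[
\tilde\Theta\big(\Gamma_T(\cS)\sqrt T\big)
\]
for \emph{every} downward-closed family $\cS$. The number of resources, their scarcity and the range of the utilities enter the leading term only through logarithms. Our policy $\Width(M)$ does not need to know $\Gamma_T(\cS)$.

The result has three qualifications. The capacities must satisfy a non-degeneracy condition, which holds for most capacity vectors. The horizon must exceed a polynomial of large degree in the problem size. Finally, the lower bound is a worst case over prices, utilities and resource constraints, and we do not claim it for the problem without resources.

\section{Literature Review and Our Contributions}
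\textbf{Online assortment optimization.} Agrawal, Avadhanula, Goyal and Zeevi \cite{AAGZ19} obtain regret $\tilde O(\sqrt{NT})$ without resources, when no product is more attractive than the no-purchase option. Saha and Gaillard \cite{SG24} study larger utilities. We borrow from \cite{AAGZ19} the device of repeating an assortment until a customer buys nothing. Matching upper and lower bounds are known for particular families, notably those of \cite{CW18,CWZ18}. We know of no earlier characterization for general families.

\textbf{Resource constraints.} The policies of \cite{CS17} have regret $\tilde O(T^{2/3})$ and $\tilde O(\sqrt T)$, with polynomial factors in $N$ and the utility range. Only the first was known to be efficient. Efficient policies with leading term $\tilde O(\sqrt{NT})$ are due to Aznag, Goyal and Perivier \cite{AGP21} and to Miao, Wang and Zhang \cite{MWZ21}. Their bounds need no non-degeneracy, but they do not improve for easier families. Up to logarithms, our leading term is never larger than $\sqrt{NT}$, and it can be smaller by a factor $\sqrt N$.

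\textbf{Re-solving.} With a known choice model, re-solving the fluid program loses little under non-degeneracy \cite{JK12,CLWZ24}. Our Assumption \ref{ass} is a slightly weakened form of the quadratic envelope condition of Balseiro, Besbes and Pizarro \cite{BBP24}. Our earning phase is a re-solving scheme, and our linear parametrization of the fluid program is a form of the sales-based program of \cite{GRS15}.

\textbf{Combinatorial bandits.} Choosing experiments to minimize a Gaussian width is an idea of Katz-Samuels, Jain, Karnin and Jamieson \cite{KJKJ20}. Wagenmaker, Katz-Samuels and Jamieson \cite{WKJ21} apply it to regret with semi-bandit feedback. Our learning phase follows this approach. In our setting the objective involves unknown bid prices, and we show that the resulting width is bounded by a quantity that depends only on $\cS$ and $T$. Our main new argument is the converse. The width of the best fixed experiment is not by itself a lower bound for an adaptive learner. We show that under resource constraints it becomes one.

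\section{Problem Definition}\label{sec:def}
We use the model of \cite{CS17}. There are $N\ge2$ products and $K\ge0$ resources. A sale of product $i$ earns $r_i\in[0,1]$ and consumes $a_{ik}\in\{0,1\}$ units of resource $k$. The initial stock of resource $k$ is $Tc_k$, where $c_k\in(0,1]$. In period $t=1,\dots,T$, the seller offers $S_t\in\cS$ and observes a choice $I_t\in S_t\cup\{0\}$, where $0$ means no purchase and $r_0=0$. The choice has law $\varphi(\cdot,S_t|v^*)$, where
\[
\varphi(i,S|v)=\frac{v_i}{1+v(S)}\quad(i\in S),\qquad \varphi(0,S|v)=\frac1{1+v(S)}.
\]
For any vector, $v(S)$ denotes $\sum_{i\in S}v_i$. The utilities $v^*\in[1/R,R]^N$ are unknown, and all other data are known. A policy is non-anticipatory and must respect the stocks with probability one.

Throughout, $\cS$ is \emph{downward closed}, meaning that every subset of an allowed assortment is allowed. We discard products that can never be offered, so all singletons are allowed. We write $\|\cdot\|$ for the maximum norm and $x^\pm=\max\{\pm x,0\}$. The symbols $O$ and $\Omega$ hide absolute constants only.

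\textbf{Regret Minimization.} Let $V(c)$ be the value of the linear program
\begin{align*}
\max\ &\sum_{S\in\cS}y(S)\sum_{i\in S}r_i\varphi(i,S|v^*)\\
\text{s.t. }&\sum_{S\in\cS}y(S)\sum_{i\in S}a_{ik}\varphi(i,S|v^*)\le c_k\quad(1\le k\le K),\qquad \sum_{S\in\cS}y(S)=1,\quad y\ge0.
\end{align*}
No policy earns more than $TV(c)$ in expectation \cite{BKS18}. The regret is $\Reg=TV(c)-\sum_{t=1}^Tr_{I_t}$. The function $V$ is concave and nondecreasing on $\RR_+^K$. A \emph{bid-price vector} is a $\lambda\ge0$ such that $V(c')\le V(c)+\lambda\cdot(c'-c)$ for all $c'\ge0$.

\textbf{The Width of a Family.} A \emph{weighting} is a vector $u\in\RR_+^N$ with $u(S)\le1$ for all $S\in\cS$. A \emph{selection} is a joint distribution of an assortment $S\in\cS$ and a standard Gaussian vector $g\in\RR^N$. Given both, put $f_i=\PP[i\in S]$ and
\[
W=\E\Big[\sum_{i\in S}g_i\sqrt{u_i/f_i}\Big],\qquad
\Delta=\E\big[(1-u(S))\,\mathbf 1(S\ne\emptyset)\big].
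\]
The \emph{width} of $\cS$ is
\begin{equation}\label{eq:gamma}
\Gamma_T(\cS)=\sup\big\{W-\sqrt T\,\Delta\big\},
\end{equation}
where the supremum is over all weightings and selections. We abbreviate it to $\Gamma$.

To interpret this, think of $u_i$ as the contribution of product $i$ to the profit, and of $1-u(S)$ as the suboptimality of $S$. If product $i$ is shown a fraction $f_i$ of the time, its contribution is estimated with error about $g_i\sqrt{u_i/(Tf_i)}$. Thus $\Gamma/\sqrt T$ is the net gain from choosing the assortment with knowledge of these errors, when the same choices determine how often each product is shown.

We record two facts. First, $\pi^{-1/2}\le\Gamma\le N$. For the lower bound, put all weight on product 1, and select $\{1\}$ if $g_1>0$ and $\emptyset$ otherwise. The upper bound holds because $W\le N$ by the Cauchy--Schwarz inequality. Second, replacing $S$ by $\emptyset$ with independent probability $1-t/T$ multiplies $W$ by $\sqrt{t/T}$ and $\Delta$ by $t/T$. So every weighting and selection satisfy
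\begin{equation}\label{eq:thin}
\sqrt t\,W-t\Delta\le\Gamma\sqrt T\qquad\text{for all }0\le t\le T.
\end{equation}

\section{Online policy $\Width(M)$}\label{sec:policy}
The policy has one parameter $M$, which bounds the size and the degeneracy of the instance.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, the policy $\Width(M)$ always respects the resource constraints, and with probability at least $1-1/T$ its regret is
\[
O\Big(\Gamma_T(\cS)\sqrt T\,\log^2(MT)+M^{20}\log^{20}(MT)\Big).
\]
\end{theorem}

\begin{assumption}\label{ass}
(i) The numbers $N$, $K$, $R$ and $1/c_k$ are at most $M$. (ii) There is a bid-price vector $\lambda$ such that
\[
V(c+e)\ge V(c)+\lambda\cdot e-M\big(\|e\|^2+1/T\big)\qquad\text{whenever }\|e\|\le1/(2M).
\]
\end{assumption}

Part (ii) says that $c$ is not at a sharp kink of $V$. It allows any number of tied or nearly tied assortments, and it is vacuous when $K=0$. Appendix \ref{app:ass} shows that it holds for most $c$. We have not optimized any exponent of $M$ or $N$.

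\textbf{Plans.} An \emph{epoch} with assortment $S$ offers $S$ until a customer buys nothing. It sells $v_i^*$ units of each $i\in S$ in expectation. A \emph{plan} $p=(q,s)$ consists of epoch rates $q\in\RR_+^{\cS}$ and rates $s\in\RR_+^K$ at which resources are written off unused. Put $p_0=\sum_Sq(S)$ and $p_i=\sum_{S\ni i}q(S)$. We treat time as resource $0$, with $a_{i0}=1$ and $\bar c=(1,c)$. The revenue and the usage $U(p|v)\in\RR^{K+1}$ of a plan are
\[
\Rev(p|v)=\sum_{i=1}^Nr_iv_ip_i,\qquad U_0(p|v)=p_0+\sum_{i=1}^Nv_ip_i,\qquad U_k(p|v)=s_k+\sum_{i=1}^Na_{ik}v_ip_i.
\]
We omit $v$ when $v=v^*$. By Carath\'eodory's theorem, we may take $q$ to have at most $N+1$ nonzero entries without changing $(p_0,\dots,p_N)$.

The policy keeps a vector $C\in\RR^{K+1}$ of remaining time and stock, net of write-offs, and a counter $m$. To \emph{run} $p$ for $n$ units is to perform $\lceil nq(S)\rceil$ epochs with each $S$ and to write off $ns$. The realized usage, including the write-off, is subtracted from $C$, and $n$ is subtracted from $m$. To \emph{test} $p$ is to do the same with $A^{10}$ further epochs for each singleton. A test returns the estimate $\hat v_i=(\text{sales of $i$ in this test})/\nu_i$, where $\nu_i$ is the number of its epochs that offer $i$. The parameters are
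\[
\ell=3\log(MT),\quad A=\lceil\mathsf C_0M\ell\rceil,\quad n_j=16^jA^{10},\quad \delta_j=A^4/\sqrt{n_j},\quad J=\max\{j:16n_j\le T\}.
\]
Here and in Algorithm \ref{alg}, $\mathsf C_0$ and $\mathsf C_1$ are large absolute constants. If $T<A^{20}$, offering $\emptyset$ throughout already satisfies Theorem \ref{thm:upper}. We therefore assume $T\ge A^{20}$ for the policy and its analysis.

\begin{algorithm}[t]
\caption{$\Width(M)$}\label{alg}
\begin{algorithmic}[1]
\State Set $C=T\bar c$ and $m=T$. Test the zero plan for $0$ units, and obtain $\hat v^0$.
\State Set $\cP_0=\{p:\|U(p|\hat v^0)-\bar c\|\le\frac34\delta_0\}$, $\epsilon_0=2$ and $\hat\lambda^0=0\in\RR^{K+1}$.
\For{$j=0,\dots,J-1$}\Comment{Learning Phase}
\State Set $\omega_i=\big(r_i-\sum_{k=0}^K\hat\lambda^j_ka_{ik}-\epsilon_j/\delta_j\big)^+$ for each product $i$.
\State Let $x\in\cP_j$ minimize $\psi_j$ in \eqref{eq:psi}. For each product $i$, let $p^{(i)}\in\cP_j$ maximize $p_i$.
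\State Test the plan $\frac12x+\frac1{2N}\sum_ip^{(i)}$ for $n_j$ units, and obtain $\hat v^{j+1}$.
\State Compute $\hat\lambda^{j+1}$ and $\hat G$ as in \eqref{eq:Ghat}.
\State Set $\gamma_j=\mathsf C_1\psi_j(x)\sqrt{\ell/n_j}+6\epsilon_j/A+A\delta_j^2$ and $\epsilon_{j+1}=5\gamma_j$.
\State Set $\cP_{j+1}=\{p\in\cP_j:\|U(p|\hat v^{j+1})-\bar c\|\le\frac34\delta_{j+1},\ \hat G(p)\le3\gamma_j\}$.
\EndFor
\While{$m\ge16n_0$}\Comment{Earning Phase}
\State Let $j$ be the largest index with $16n_j\le m$.
\State Find $p\in\cP_j$ with $U(p|\hat v^j)=C/m$, and run it for $m/2$ units.
\EndWhile
\State Offer $\emptyset$ to all remaining customers.
\end{algorithmic}
\end{algorithm}

The learning phase builds nested polytopes $\cP_j$ of nearly optimal plans. Round $j$ chooses its experiment by minimizing
\begin{equation}\label{eq:psi}
\psi_j(x)=\E\max_{p\in\cP_j}\sum_{i=1}^Ng_ip_i\sqrt{\frac{\omega_i\hat v^0_i}{x_i+1/n_j}},
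\end{equation}
where $g$ is standard Gaussian. After the test, let $\hat p$ maximize $\Rev(p|\hat v^{j+1})$ over $p\in\cP_j$ subject to $U(p|\hat v^{j+1})=\bar c$. Let $\hat\lambda^{j+1}$ be a multiplier for this constraint, so that
\begin{equation}\label{eq:Ghat}
\hat G(p):=\Rev(\hat p|\hat v^{j+1})-\Rev(p|\hat v^{j+1})+\hat\lambda^{j+1}\cdot\big(U(p|\hat v^{j+1})-\bar c\big)\ge0\qquad(p\in\cP_j).
\end{equation}
The earning phase revisits the polytopes in reverse order. Near the end of the horizon it needs larger corrections to the consumption rate, and it can afford less accurate plans. If a stock falls below one or a step is infeasible, the policy aborts and offers $\emptyset$ from then on. It also stops when period $T$ ends.

\textbf{Computational Efficiency of $\Width(M)$.} Only the numbers $(p_0,\dots,p_N,s)$ enter the definitions above. In these coordinates, $\cP_j$ is the cone of plans cut by $O((K+1)\log T)$ inequalities. Given an oracle for $\max_{S\in\cS}w(S)$, the ellipsoid method optimizes over $\cP_j$ and recovers the epoch rates \cite{GLS88}. The function $\psi_j$ is convex (Appendix \ref{app:design}) and has a polynomially bounded Lipschitz constant. An unbiased subgradient costs one linear program. It suffices to minimize $\psi_j$, and to overestimate its value, within an additive error of $1$. Such errors add only $O(\sqrt{\ell T})$ in Lemma \ref{lem:design}. Hence stochastic subgradient descent gives a running time polynomial in $M$ and $T$.

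\textbf{A matching lower bound.} For no family can the leading term be improved by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $\cS$ be any downward-closed family and let $T\ge N^{20}$. There are prices, resources each used by a single product, and a finite set of utility vectors, with the following properties. All of the resulting instances satisfy Assumption \ref{ass} with $M=N^{20}$, and every policy has
\[
\E[\Reg]=\Omega\big(\Gamma_T(\cS)\sqrt T/\log^4N\big)
\]
on at least one of them.
\end{theorem}

When $T\ge M^{41}$, the second term in Theorem \ref{thm:upper} is $O(\sqrt T)$. This gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $\cS$ be any downward-closed family, $M\ge N^{20}$ and $T\ge M^{41}$. The minimax expected regret over the instances with family $\cS$ that satisfy Assumption \ref{ass} lies between
\[
\Omega\big(\Gamma_T(\cS)\sqrt T/\log^4N\big)\qquad\text{and}\qquad O\big(\Gamma_T(\cS)\sqrt T\log^2T\big).
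\]
\end{corollary}

\section{Overview of the Proof for Theorem \ref{thm:upper}}\label{sec:upper}
As in \cite{CS17}, we analyze a process that ignores the limits on stock and time, and then show that it does not reach them. Let $\lambda$ be as in Assumption \ref{ass}, and put
\[
z=V(c)-\lambda\cdot c,\qquad\bar\lambda=(z,\lambda),\qquad w_i=r_i-\sum_{k=0}^K\bar\lambda_ka_{ik}.
\]
The \emph{gap} of a plan is
\[
G(p)=\bar\lambda\cdot U(p)-\Rev(p)=\lambda\cdot s+\sum_Sq(S)G_S,\qquad\text{where }G_S=z-\sum_{i\in S}w_iv_i^*.
\]
The \emph{loss} of a run or test is $\bar\lambda\cdot(\text{realized usage})-(\text{realized revenue})$. Since $\bar\lambda\cdot\bar c=V(c)$,
\begin{equation}\label{eq:decomp}
\Reg=\bar\lambda\cdot C_{\rm end}+\sum_{\text{runs and tests}}\text{loss},
\end{equation}
where $C_{\rm end}$ is the final value of $C$. We bound both terms with five lemmas, which are proved in Appendix \ref{app:upper}. The first describes the gaps, and shows that plans with a tiny gap suffice to steer consumption. Define
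\[
\cQ_j=\{p:G(p)\le A\delta_j^2,\ \|U(p)-\bar c\|\le\delta_j/2\}.
\]

\begin{lemma}\label{lem:gap}
(i) We have $\bar\lambda\ge0$, $\|\bar\lambda\|_1\le M$, $-M\le w_i\le1$, and $\sum_{i\in S}w_i^+v_i^*\le z\le1$ for all $S\in\cS$.

(ii) Let $j\le J$, and suppose $\|U(p|v)-U(p)\|\le\delta_j/4$ on $\cQ_j$. Then every vector within $\delta_j/4$ of $\bar c$ equals $U(p|v)$ for some $p\in\cQ_j$.
\end{lemma}

Next we collect the concentration bounds. Part (d) must be free of powers of $M$, and this is where we use the inequality $\sum_{i\in S}w_i^+v_i^*\le1$.

\begin{lemma}\label{lem:conc}
Consider a run or test of a plan $p$ for $n$ units in Algorithm \ref{alg}. Given the past, the following hold with probability at least $1-T^{-2}$.
\begin{itemize}
\item[(a)] The realized usage is within $A^3\sqrt n$ of $nU(p)$ in a run, and within $A^3\sqrt n+A^{12}$ in a test.
\item[(b)] The loss is at most $2nG(p)+A^{14}+(\ell+18)\sqrt T$.
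\item[(c)] In a test, the error $\xi=\hat v-v^*$ satisfies $|\xi_i|\le\sqrt{20\ell M^3/\nu_i}$ for all $i$.
\item[(d)] In the test of round $j$, if $\omega\le w^+$ and $v^*\le2\hat v^0$, then
\[
\sum_i\omega_i\xi_i(p'_i-p''_i)\le\mathsf C_1\psi_j(x)\sqrt{\ell/n_j}\qquad\text{for all }p',p''\in\cP_j.
\]
\end{itemize}
\end{lemma}

There are $O(\log T)$ runs and tests. So the event $\cE$ that all these conclusions hold has probability at least $1-1/T$. On this event, the polytopes keep the good plans and discard the bad ones.

\begin{lemma}\label{lem:inv}
On $\cE$, the learning phase is feasible and $v^*/2\le\hat v^0\le2v^*$. For $0\le j\le J$, we have $\cQ_j\subseteq\cP_j$ and $\|\hat\lambda^j-\bar\lambda\|_1\le\epsilon_j/\delta_j$, and every $p\in\cP_j$ satisfies
\[
G(p)\le\epsilon_j,\qquad\|U(p)-\bar c\|\le\delta_j,\qquad\|U(p|\hat v^j)-U(p)\|\le4\delta_j/A.
\]
\end{lemma}

A minimax argument turns the best experiment into a selection in the sense of \eqref{eq:gamma}. This is how the width enters.

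\begin{lemma}\label{lem:design}
On $\cE$, we have $n_j\epsilon_j=O(\ell\,\Gamma\sqrt T+A^{10})$ for $0\le j\le J$.
\end{lemma}

Finally, the resources last until the algorithm ends, and little of them is left.

\begin{lemma}\label{lem:stock}
On $\cE$, the earning phase is feasible, every coordinate of $C_{\rm end}$ is at least $1$, and $\bar\lambda\cdot C_{\rm end}\le32A^{10}$.
\end{lemma}

The vector $C$ only decreases, and it never exceeds the true remaining time and stock. So on $\cE$ the analyzed process is the real one. Each plan from $\cP_j$ is used for at most $128n_j$ units. By Lemmas \ref{lem:conc}(b), \ref{lem:inv} and \ref{lem:design}, each loss in \eqref{eq:decomp} is $O(\ell\,\Gamma\sqrt T+A^{14})$. There are $O(\ell)$ losses, and Theorem \ref{thm:upper} follows.

\section{Overview of the Proof for Theorem \ref{thm:lower}}\label{sec:lower}
The natural approach is to take a weighting and a selection that nearly attain $\Gamma$, and to perturb each utility at the noise level of frequency $f_i$. Without resources this fails. Suppose that $\cS$ consists of many identical departments, only one of which can be displayed at a time. After independent perturbations, all departments are about equally good. The seller can spend every customer on one department and learn it accurately.

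We therefore give product $i$ only enough stock to be shown at about its intended frequency. This caps what any policy can learn about it. The stock also restricts the informed benchmark, so we must show that the benchmark can still collect most of the width. This step uses hypercontractivity. The lemmas below are proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:root}
For every $\cS$, there are prices and two utility vectors in $[1/2,2]^N$ such that, with $K=0$, every policy has expected regret $\Omega(\sqrt T)$ under one of the two.
\end{lemma}

This standard bound proves the theorem if $\Gamma\le\mathsf C_2\log^2N$, where $\mathsf C_2$ is a large absolute constant. Assume from now on that $\Gamma>\mathsf C_2\log^2N$. As $\Gamma\le N$, we may then take $N$ to exceed any given absolute constant.

\textbf{The instances.} Fix a weighting $u$ and a selection with $W-\sqrt T\Delta\ge\Gamma/2$. Put
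\[
f_0=\PP[S\ne\emptyset],\qquad x_i=f_i/f_0\quad(0\le i\le N),\qquad\Delta'=\Delta/f_0=1-\sum_{i=1}^Nu_ix_i.
\]
Let $\eta=N^{-4}$, and let $I$ be the set of products with $u_i\ge\eta$ and $f_i\ge\eta$. Set
\begin{gather*}
\rho=\frac1{6\log N},\qquad H=\sqrt{6\log N},\qquad\alpha=\frac1{4000\sqrt{\log N}},\qquad\beta=\frac{\alpha\rho}{64H},\\
\mu=\frac{\beta^2f_0}4,\qquad z=\frac\mu{1+\mu},\qquad\varepsilon=\frac\alpha{\sqrt{T\mu}},\qquad\varepsilon_i=\frac\varepsilon{\sqrt{u_ix_i}}\quad(i\in I).
\end{gather*}
The prices are $r_i=z+(1-z)u_i/\max\{u_i,\eta\}$. Each $i\in I$ has its own resource, with stock $C_i=\lceil6T\mu u_ix_i\rceil$. For $\theta\in\{-1,1\}^I$, the utilities are
\[
v_i^\theta=\mu u_i(1+\varepsilon_i\theta_i)\quad(i\in I),\qquad v_i^\theta=\mu\max\{u_i,\eta\}\quad(i\notin I).
\]
Write $V_\theta$ for the value of the linear program under $v^\theta$, and draw $\theta$ uniformly.

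Let $\cC\subset\RR^{N+1}$ be the cone generated by the vectors $(1,\mathbf 1_S)$, $S\in\cS$. Its elements are the vectors $(p_0,\dots,p_N)$ of plans, and $x\in\cC$. Since $(1-z)\mu=z$, every $Y\in\cC$ satisfies
\begin{equation}\label{eq:F}
\Rev(Y|v^\theta)=zU_0(Y|v^\theta)+zF(\theta,Y),\qquad F(\theta,Y)=\sum_{i=1}^Nu_iY_i-Y_0+\varepsilon\sum_{i\in I}\theta_iY_i\sqrt{u_i/x_i}.
\end{equation}
For $\theta\in\RR^I$, define
\[
\Phi(\theta)=\max\big\{F(\theta,Y):Y\in\cC,\ Y_i\le8x_i\text{ for all }i\in I\cup\{0\}\big\}.
\]
The key lemma says that the caps $Y_i\le8x_i$ cost only logarithmic factors.

\begin{lemma}\label{lem:hyper}
We have $\displaystyle\E\Phi(\theta)\ge\frac{\varepsilon\rho(W-3)}{H\sqrt{f_0}}-\varepsilon-\Delta'$.
\end{lemma}

The benchmark collects a sixteenth of $\E\Phi(\theta)$, while a policy collects at most half as much.

\begin{lemma}\label{lem:bench}
Every instance satisfies Assumption \ref{ass} with $M=N^{20}$. Moreover,
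\[
\E V_\theta\ge z+z\big(\tfrac1{16}\E\Phi(\theta)-\Delta'-\varepsilon\big).
\]
\end{lemma}

\begin{lemma}\label{lem:policy}
Averaged over $\theta$, every policy earns at most $zT+zT\big(\frac1{32}\E\Phi(\theta)+2\varepsilon\big)$ in expectation.
\end{lemma}

Combine the three lemmas, and recall that $W\ge\frac12\mathsf C_2\log^2N$ and $f_0\le1$. The average regret is at least
\[
zT\Big(\frac{\varepsilon\rho(W-3)}{32H\sqrt{f_0}}-4\varepsilon-2\Delta'\Big)
\ge zT\Big(\frac{\varepsilon\rho W}{64H\sqrt{f_0}}-\frac{2\Delta}{f_0}\Big)
=\frac{2z}{f_0}\sqrt T\big(W-\sqrt T\Delta\big)\ge\frac{\beta^2}8\,\Gamma\sqrt T.
\]
As $\beta=\Omega(1/\log^2N)$, Theorem \ref{thm:lower} follows.

\section{Examples}\label{sec:ex}
Let $D$ be the number of maximal assortments in $\cS$. Let $\chi$ be the \emph{fractional covering number} of $\cS$, that is, the least total weight on assortments that gives each product weight at least one. The following estimates are proved in Appendix \ref{app:ex}.

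\begin{proposition}\label{prop:ex}
(i) We have $\sqrt{\chi/\pi}\le\Gamma\le\sqrt{4N\log N+2}$.

(ii) If $T\ge N^3$, then $\Gamma=O(\sqrt{\chi\log(2D)})$.

(iii) Suppose there are $b$ disjoint groups of $k\ge2$ products, such that picking one product from each group always gives an allowed assortment, and no allowed assortment contains more than $b$ of these $bk$ products. Then $\Gamma\ge\sqrt{bk/\pi}$.
\end{proposition}

With Corollary \ref{cor:main}, these give the minimax regret of several families, up to logarithmic factors.

\textbf{Page templates.} Suppose an assortment must be contained in one of polynomially many templates, which may overlap. By (i) and (ii), the regret is $\tilde\Theta(\sqrt{\chi T})$. In particular, it is $\tilde\Theta(\sqrt T)$ when all assortments are allowed.

\textbf{Brand limits.} Suppose the products are partitioned into $d$ brands, and at most $b\le d/2$ brands may appear together. Then $\chi\le d/b$ and $D=\binom db$. Part (iii) applies with $k=\lfloor d/b\rfloor$ and one product per brand. The regret is $\tilde\Theta(\sqrt{dT})$, however many products each brand has.

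\textbf{Conflicting products.} Suppose the allowed assortments are the independent sets of a graph of bounded chromatic number, for example a bipartite graph. Let $b\ge1$ be the size of its largest induced matching. Then $\chi=O(1)$, and $D\le N^{2b}+1$ by a theorem of Balas and Yu \cite{BY89}. Part (iii) applies with $k=2$. The regret is $\tilde\Theta(\sqrt{bT})$.

\section{Conclusion and Future Directions}
Under resource constraints, the cost of learning an MNL model on a downward-closed family is governed by one Gaussian width. Three questions remain. The first is whether $\Gamma_T(\cS)\sqrt T$ is also necessary for every family when there are no resources. The second is the rate at degenerate capacities. The third is to reduce the horizon requirement, which in our proof is far from practical.

\appendix
\section{A Discussion on Assumption \ref{ass}}\label{app:ass}
At a kink of $V$, the benchmark can exceed the revenue of even an informed seller by order $\sqrt T$ \cite{BW20}. That loss comes from fluctuations in consumption rather than from learning. Assumption \ref{ass}(ii) sets it aside, and excludes few capacities.

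\begin{proposition}
Fix $\cS$, $r$, $a$ and $v^*$, with $K\ge1$. Draw $c$ uniformly from a cube of side $h$ inside $[h,1]^K$. If $M\ge\max\{N,R,K/h\}$, then Assumption \ref{ass} fails with probability at most $12K^3/(h^2M)$.
\end{proposition}

\begin{proof}
Part (i) is immediate. Fix all coordinates of $c$ except $c_k$, and let $\phi$ be the resulting function of $c_k$. It is concave and nondecreasing with values in $[0,1]$. So the measure $-\phi''$ has mass at most $2/h$ on $[h/2,\infty)$. Put $L=M/K^2$. By the Hardy--Littlewood maximal inequality, for all $c_k$ outside a set of length $12/(hL)$, this measure gives $[c_k-s,c_k+s]$ mass at most $Ls$ for every $s\le h/2$. At such a point, $\phi$ is differentiable and $\phi(c_k+s)\ge\phi(c_k)+\phi'(c_k)s-Ls^2$ for $|s|\le h/2$.

By a union bound, this holds for all $k$ except with the stated probability. Then $\lambda=\nabla V(c)$ is a bid-price vector. Let $\mathbf 1_k$ be the $k$th unit vector. For $\|e\|\le1/(2M)$, concavity gives
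\[
V(c+e)\ge\frac1K\sum_kV(c+Ke_k\mathbf 1_k)\ge V(c)+\lambda\cdot e-LK^2\|e\|^2.\qedhere
\]
\end{proof}

For example, $M=T^{1/41}$ covers a fraction of the capacities that tends to one as $T$ grows.

\section{Proofs for the Lemmas in Section \ref{sec:upper}}\label{app:upper}
We write $v=v^*$. We repeatedly use that $A\ge\mathsf C_0M\ell$ with $\mathsf C_0$ large, and that $T\ge A^{20}$.

\subsection{Proof of Lemma \ref{lem:gap}}
A plan with $U(p)=(b_0,b)$ and $b_0>0$ gives the solution $y(S)=q(S)(1+v(S))/b_0$ of the linear program with capacity $b/b_0$. Its value is $\Rev(p)/b_0$, and every feasible solution arises in this way. Hence
\begin{equation}\label{eq:mingap}
\min\{G(p):U(p)=(b_0,b)\}=b_0\big[z+\lambda\cdot b/b_0-V(b/b_0)\big]\ge0.
\end{equation}
In particular $G_S\ge0$ for all $S\in\cS$. Taking $S=\emptyset$ gives $z\ge0$. Applying $G_{S'}\ge0$ to $S'=\{i\in S:w_i>0\}$ gives $\sum_{i\in S}w_i^+v_i\le z$. The rest of (i) follows from $\bar\lambda\cdot\bar c=V(c)\le1$ and $c_k\ge1/M$.

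For (ii), let $(b_0,b)$ be within $\delta_j/2$ of $\bar c$. As $\delta_j\le1/A$, we have $\|b/b_0-c\|\le2\delta_j\le1/(2M)$. By Assumption \ref{ass}, the value in \eqref{eq:mingap} is at most $2M(4\delta_j^2+1/T)\le A\delta_j^2$. So $U(\cQ_j)$ is the whole cube of radius $\delta_j/2$ around $\bar c$. Let $v'$ be the utility vector in the statement. For every direction $h$,
\[
\max_{p\in\cQ_j}h\cdot(U(p|v')-\bar c)\ge\|h\|_1\delta_j/4.
\]
The set $U(\cQ_j|v')$ is convex and compact, so it contains the cube of radius $\delta_j/4$.

\subsection{Proof of Lemma \ref{lem:conc}}
Given the past, the list of epochs is fixed and the epochs are independent. Let $X_i$ be the sales of $i$ in an epoch with assortment $S$. Summing a geometric series gives
\[
\E\exp\Big(\sum_{i\in S}t_iX_i\Big)=\Big(1-\sum_{i\in S}v_i(e^{t_i}-1)\Big)^{-1}.
\]
Use $e^t-1\le t+t^2$ and $|e^t-1|\le2|t|$ for $|t|\le1$, and $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$. Since $v(S)\le M^2$, for $\|t\|\le1/(4M^2)$ we get
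\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\sum_{i\in S}t_i(X_i-v_i)\Big)\le\sum_{i\in S}v_it_i^2+4\Big(\sum_{i\in S}v_i|t_i|\Big)^2.
\end{equation}
All plans used lie in $\cP_0$ or are zero, so $p_0\le2$. The number $E$ of epochs is at most $2n+N+1$ in a run, and at most $2n+N+1+NA^{10}$ in a test. In both cases $E\le2T$.

\textbf{Proving (a).} Take $t_i=\pm a_{ik}/(4M^2\sqrt E)$. The sum of \eqref{eq:mgf} over the epochs is at most $1$. So, except with probability $2e^{-\ell}$, the usage of resource $k$ is within $4M^2(\ell+1)\sqrt E\le A^2\sqrt E$ of its mean. Rounding up the epoch counts changes the mean by at most $(N+1)(1+M^2)\le A^3$. The singleton epochs change it by at most $N(1+M)A^{10}\le A^{12}/2$. This gives (a), since either $n\ge n_0$ or this is the first test.

\textbf{Proving (b).} An epoch contributes $z-\sum_{i\in S}w_iX_i$ to the loss, with mean $G_S$. By Lemma \ref{lem:gap}, the number $d_S=\sum_{i\in S}w_i^-v_i$ satisfies $d_S\le G_S\le1+M^3$ and $d_S\le M^3$. For $t_i=-w_i/\sqrt T$, the right side of \eqref{eq:mgf} is at most
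\[
\frac{1+Md_S+4(1+d_S)^2}T\le\frac{9(1+M^3G_S)}T.
\]
So, except with probability $e^{-\ell}$, the epochs contribute at most $2\sum G_S+(\ell+18)\sqrt T$, where the sum is over epochs. The epochs added by rounding and testing contribute at most $A^{14}/2$ to $\sum G_S$. Adding the write-off $n\lambda\cdot s$ gives (b).

\textbf{Proving (c).} Let $\varpi\in[0,1]^N$ be any vector with $\sum_{i\in S}\varpi_iv_i\le1$ for all $S\in\cS$. Put $\zeta_i=\xi_i\sqrt{\nu_i\varpi_i/v_i}$. For $\|h\|\le A$, take $t_i=h_i\sqrt{\varpi_i/(v_i\nu_i)}$, which is admissible because $\nu_i\ge A^{10}$. By the Cauchy--Schwarz inequality, the right side of \eqref{eq:mgf} is at most $5\sum_{i\in S}h_i^2/\nu_i$. Summing over epochs gives $\log\E e^{h\cdot\zeta}\le5\|h\|_2^2$. Hence, for every Euclidean unit vector $e$,
\begin{equation}\label{eq:tail}
\PP[|e\cdot\zeta|>s]\le2e^{-s^2/20}\qquad(0\le s\le A).
\end{equation}
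Taking $\varpi_i=M^{-2}$, a coordinate vector $e$, and $s=\sqrt{20\ell}$ gives (c), except with probability $2Ne^{-\ell}$.

\textbf{Proving (d).} We use Talagrand's comparison theorem in the following form \cite[Theorems 8.5.5 and 8.6.1]{Ver18}. Suppose a random vector $\zeta'$ satisfies \eqref{eq:tail} for all $s\ge0$. Then for every compact $Q\subset\RR^N$ and $\ell\ge1$, with probability at least $1-2e^{-\ell}$,
\[
\max_{y,y'\in Q}\zeta'\cdot(y-y')=O\Big(\sqrt\ell\;\E\max_{y\in Q}g\cdot y\Big).
\]
The diameter term in that theorem is absorbed, since the diameter of $Q$ is at most $\sqrt{2\pi}\,\E\max_{y\in Q}g\cdot y$.

Take $\varpi=\omega$, which is admissible by Lemma \ref{lem:gap}(i). Except with probability $2Ne^{-\ell}$, we have $\|\zeta\|_2\le\sqrt{20N\ell}\le A$. The vector $\zeta\,\mathbf 1(\|\zeta\|_2\le A)$ satisfies \eqref{eq:tail} for all $s$, and it still does after its coordinates are multiplied by fixed numbers in $[0,1]$. Now $\omega_i\xi_i=\zeta_i\sqrt{\omega_iv_i/\nu_i}$. Since $\nu_i\ge\frac12n_j(x_i+1/n_j)$ and $v_i\le2\hat v_i^0$,
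\[
\sqrt{\frac{\omega_iv_i}{\nu_i}}\le\frac2{\sqrt{n_j}}\sqrt{\frac{\omega_i\hat v_i^0}{x_i+1/n_j}}.
\]
The comparison theorem, applied to the set that appears in \eqref{eq:psi}, gives (d). The total failure probability is at most $(6M+5)e^{-\ell}\le T^{-2}$.

\subsection{Proof of Lemma \ref{lem:inv}}
In every test $\nu_i\ge A^{10}$, so Lemma \ref{lem:conc}(c) gives $|\xi_i|\le v_i/A$. This proves the claim on $\hat v^0$. It also gives $\|U(p|\hat v^0)-U(p)\|\le2\sum_i|\xi_i|\le A^{-2}=\delta_0/A$ whenever $p_0\le2$. Hence $\cQ_0\subseteq\cP_0$, and every $p\in\cP_0$ has $\|U(p)-\bar c\|\le\delta_0$ and $G(p)\le\bar\lambda\cdot U(p)\le1+M\delta_0\le2$. Also $\|\bar\lambda\|_1\le M\le\epsilon_0/\delta_0$. So the lemma holds for $j=0$.

Assume it holds for $j$. Write $\xi=\hat v^{j+1}-v$, $\hat U=U(\cdot|\hat v^{j+1})$ and $\hat\lambda=\hat\lambda^{j+1}$.

\textbf{The error in usage.} For $p\in\cP_j$, the plans $p^{(i)}$ ensure that $\nu_i\ge n_jp_i/(2N)$. As $p_i\le2$, Lemma \ref{lem:conc}(c) gives
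\begin{equation}\label{eq:crude}
\|\hat U(p)-U(p)\|\le\sum_ip_i|\xi_i|\le M^3\sqrt{80\ell/n_j}\le\delta_j/A=4\delta_{j+1}/A.
\end{equation}
By Lemma \ref{lem:gap}(ii), the program that defines $\hat p$ is feasible.

\textbf{The error in the gap.} Put $\Err(p)=\sum_iw_i\xi_ip_i$, and split $w=\omega+(w^+-\omega)-w^-$. The bound on $\hat\lambda^j$ gives $0\le w_i^+-\omega_i\le2\epsilon_j/\delta_j$. So Lemma \ref{lem:conc}(d) applies to the first part. By \eqref{eq:crude}, the second part contributes at most $2\epsilon_j/A$ in absolute value. The third contributes at most $\frac1A\sum_iw_i^-v_ip_i\le G(p)/A\le\epsilon_j/A$. Therefore
\begin{equation}\label{eq:osc}
|\Err(p)-\Err(p')|\le\gamma_j-A\delta_j^2\qquad(p,p'\in\cP_j).
\end{equation}
Since $\Rev(p|\hat v^{j+1})=\bar\lambda\cdot\hat U(p)-G(p)+\Err(p)$ and $\hat U(\hat p)=\bar c$,
\begin{equation}\label{eq:id}
\hat G(p)=G(p)-G(\hat p)+\Err(\hat p)-\Err(p)+(\hat\lambda-\bar\lambda)\cdot(\hat U(p)-\bar c).
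\end{equation}
By Lemma \ref{lem:gap}(ii), some $p\in\cQ_j\subseteq\cP_j$ makes the last term equal to $-\frac14\delta_j\|\hat\lambda-\bar\lambda\|_1$. As $\hat G(p)\ge0$, \eqref{eq:osc} and \eqref{eq:id} give
\begin{equation}\label{eq:dual}
G(\hat p)+\tfrac14\delta_j\|\hat\lambda-\bar\lambda\|_1\le\gamma_j.
\end{equation}
Substituting this back into \eqref{eq:id} shows that $|\hat G(p)-G(p)|\le2\gamma_j$ for all $p\in\cP_j$ with $\|\hat U(p)-\bar c\|\le\delta_j/4$.

\textbf{The induction step.} Recall that $\delta_{j+1}=\delta_j/4$. The bound on $\hat\lambda$ follows from \eqref{eq:dual}. If $p\in\cP_{j+1}$, then $G(p)\le5\gamma_j=\epsilon_{j+1}$, and the two usage bounds follow from \eqref{eq:crude}. If $p\in\cQ_{j+1}$, then $p\in\cQ_j\subseteq\cP_j$, and $\|\hat U(p)-\bar c\|\le\frac34\delta_{j+1}$ by \eqref{eq:crude}. Also $\hat G(p)\le A\delta_j^2+2\gamma_j\le3\gamma_j$. So $p\in\cP_{j+1}$.

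\subsection{Proof of Lemma \ref{lem:design}}\label{app:design}
Fix $j<J$, and write $n=n_j$ and $b_i=\sqrt{\omega_i\hat v_i^0}$. For a measurable map $Y:\RR^N\to\cP_j$, put $\kappa_i(Y)=\E[g_iY_i(g)]$. Then
\[
\psi_j(x)=\sup_Y\sum_i\frac{b_i\kappa_i(Y)}{\sqrt{x_i+1/n}}.
\]
Reversing the sign of $g_i$ in the argument of $Y$ reverses the sign of $\kappa_i$ alone. So we may restrict the supremum to maps with $\kappa(Y)\ge0$. These vectors $\kappa(Y)$ form a convex set. The sum is linear in $\kappa$, and convex and continuous in $x$. In particular $\psi_j$ is convex. Apply Sion's minimax theorem \cite{Sion58}, and then choose $x=\E Y\in\cP_j$. This gives
\begin{equation}\label{eq:self}
\min_{x\in\cP_j}\psi_j(x)\le\sup_{Y:\,\kappa(Y)\ge0}\ \sum_i\frac{b_i\kappa_i(Y)}{\sqrt{\E Y_i+1/n}}.
\end{equation}

If $z=0$, then $\omega\le w^+=0$ and $\psi_j=0$. Otherwise $u_i=w_i^+v_i/z$ is a weighting by Lemma \ref{lem:gap}(i), and $b_i^2\le2zu_i$. Given $Y$, define a selection as follows. Conditionally on $g$, choose each nonempty $S$ with probability $q(S)/2$, where $q$ is the vector of epoch rates of $Y(g)$. Choose $\emptyset$ with the remaining probability. This is possible because $Y_0\le2$.

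For this selection, $f_i=\E Y_i/2$ and $\E[g_i\mathbf 1(i\in S)]=\kappa_i/2$. So the sum in \eqref{eq:self} is at most $2\sqrt z\,W$. Since $G_S\ge z(1-u(S))$ and $G\le\epsilon_j$ on $\cP_j$, we have $z\Delta\le\epsilon_j/2$. Apply \eqref{eq:thin} with $t=z\sigma^2n$, where $\sigma=1/(320\mathsf C_1\sqrt\ell)$. For the minimizer $x$, we obtain
\[
\sqrt n\,\psi_j(x)\le2\Gamma\sqrt T/\sigma+\sigma n\epsilon_j.
\]
Consequently,
\[
n_{j+1}\epsilon_{j+1}=80n\gamma_j\le\Big(\frac14+\frac{480}A\Big)n\epsilon_j+O(\ell\,\Gamma\sqrt T+A^9).
\]
The coefficient of $n\epsilon_j$ is at most $\frac12$, and $n_0\epsilon_0=2A^{10}$. The lemma follows.

\subsection{Proof of Lemma \ref{lem:stock}}
We show that throughout the earning phase,
\begin{equation}\label{eq:track}
\|C/m-\bar c\|\le A^4/\sqrt m.
\end{equation}
At its start, $m\ge T-n_J/15\ge n_J>T/256$. By Lemmas \ref{lem:conc}(a) and \ref{lem:inv},
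\[
\|C-m\bar c\|\le\sum_{j<J}(A^4+A^3)\sqrt{n_j}+(J+1)A^{12}\le\tfrac23A^4\sqrt{n_J}+A^{13}\le A^4\sqrt m.
\]
Suppose \eqref{eq:track} holds at the start of an iteration. The chosen index satisfies $j\le J$ and $16n_j\le m<256n_j$. Hence $A^4/\sqrt m\le\delta_j/4\le4A^4/\sqrt m$, and the required plan exists by Lemmas \ref{lem:gap}(ii) and \ref{lem:inv}. The realized usage of the run is $\frac m2(C/m+e)$, where
\[
\|e\|\le4\delta_j/A+A^3/\sqrt{m/2}\le66A^3/\sqrt m.
\]
The new value of $C/m$ is the old value minus $e$. As $A^4+66A^3\le\sqrt2A^4$, \eqref{eq:track} is preserved.

The loop ends with $8n_0\le m<16n_0$. Then \eqref{eq:track} gives $\|C/m-\bar c\|\le1/A\le1/(2M)$, so $m\bar c/2\le C_{\rm end}\le2m\bar c$. Both claims follow, since $c_k\ge1/M$ and $\bar\lambda\cdot\bar c\le1$.

\section{Proofs for the Lemmas in Section \ref{sec:lower}}\label{app:lower}
\subsection{Proof of Lemma \ref{lem:root}}
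This is a two-point argument of the kind used in \cite{CWZ18}. Let $v_1=1\pm e$ with $e\le1/2$, and let all other utilities be $1$. Put $r_1=1$, and $r_i=0$ for $i\ge3$. Put $r_2=1/2$ if $\{1,2\}\in\cS$, and $r_2=1$ otherwise.

A direct computation shows the following. Under the plus sign, every allowed assortment containing product 2 is suboptimal by at least $e/20$. Under the minus sign, the same is true of every allowed assortment without product 2. The two choice distributions have Kullback--Leibler divergence $O(e^2)$ for every assortment. If $e$ is a small multiple of $1/\sqrt T$, Pinsker's inequality shows that the two histories are within total variation distance $1/2$. So the two expected regrets sum to at least $Te/40$.

\subsection{Proof of Lemma \ref{lem:hyper}}
By H\"older's inequality, $|\E[g_i\mathbf 1(i\in S)]|\le3^{1/4}f_i^{3/4}$. So each product outside $I$ contributes at most $2/N$ to $W$. In particular, $I\ne\emptyset$ and $f_0\ge\eta$. Let $\bar g_i$ be $g_i$ clipped to $[-H,H]$. Then $\E|g_i-\bar g_i|\le e^{-H^2/2}=N^{-3}$, and $\sqrt{u_i/f_i}\le N^2$ on $I$. Hence
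\begin{equation}\label{eq:clip}
\sum_{i\in I}\sqrt{u_i/f_i}\;\E[\bar g_i\mathbf 1(i\in S)]\ge W-3.
\end{equation}

We couple $\theta$ with the selection. Given $(S,g)$, draw independent signs $\sigma_i$ with means $\bar g_i/H$, for $i\in I$. Given these, draw independent signs $\theta_i$ with means $\rho\sigma_i$. Both $\sigma$ and $\theta$ are uniform on $\{-1,1\}^I$. Define $Z=Z(\theta)\in\cC$ by
\[
Z_0=\PP[S\ne\emptyset\mid\theta]/f_0,\qquad Z_i=\PP[i\in S\mid\theta]/f_0.
\]
Then $\E Z=x$, and $\E[\theta_iZ_i]=\frac\rho{Hf_0}\E[\bar g_i\mathbf 1(i\in S)]$ for $i\in I$. By \eqref{eq:clip},
\begin{equation}\label{eq:FZ}
\E F(\theta,Z)\ge\frac{\varepsilon\rho(W-3)}{H\sqrt{f_0}}-\Delta'.
\end{equation}

It remains to enforce the caps. For $i\in I\cup\{0\}$, we have $f_0Z_i=T_\rho\phi_i(\theta)$. Here $T_\rho$ is the noise operator on the cube, and $\phi_i(\sigma)$ is a conditional probability with mean $f_i\ge\eta$. The hypercontractivity theorem \cite[Chapter 10]{OD14} states that $\|T_\rho\phi\|_{L^q}\le\|\phi\|_{L^p}$ when $1\le p\le q$ and $\rho^2(q-1)\le p-1$. Take $q=8\log N$ and $p=1+\rho^2q$. Since $0\le\phi_i\le1$,
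\[
\|f_0Z_i\|_{L^q}\le f_i^{1/p}\le f_i\,\eta^{-\rho^2q}\le\mathrm e\,f_i.
\]
So $\|Z_i\|_{L^q}\le\mathrm e\,x_i$, and $\PP[Z_i>8x_i]\le\mathrm e^{-q}=N^{-8}$. The event $\mathcal B$ that some cap is violated has probability at most $2N^{-7}$.

Outside $\mathcal B$ we have $\Phi(\theta)\ge F(\theta,Z)$. On $\mathcal B$ we use $\Phi(\theta)\ge0$, together with $\sum_iu_iZ_i\le Z_0$. The Cauchy--Schwarz inequality gives
\[
\E[F(\theta,Z)\mathbf 1(\mathcal B)]\le\varepsilon\sum_{i\in I}\sqrt{u_i/x_i}\;\mathrm e\,x_i\sqrt{2N^{-7}}\le\varepsilon.
\]
With \eqref{eq:FZ}, this proves the lemma.

\subsection{Proof of Lemma \ref{lem:bench}}
We first record the sizes of the parameters. Since $N$ is large, $f_0\ge\eta$, $W\le N$ and $T\ge N^{20}$,
\begin{gather*}
N^{-5}\le\mu\le\tfrac18,\qquad\varepsilon\le N^{2.5}/\sqrt T,\qquad\varepsilon_i\le N^{-3},\qquad\Delta'\le N^5/\sqrt T,\\
N^7\le C_i\le7T\mu u_ix_i,\qquad N^{-13}\le c_i\le1,\qquad N^{-10}\le v_i^\theta\le1,
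\end{gather*}
where $c_i=C_i/T$. In particular, Assumption \ref{ass}(i) holds. Also $v^\theta(S)\le2\mu(1+N\eta)\le1$ for $S\in\cS$. So $Y_0\le U_0(Y|v^\theta)\le2Y_0$ on $\cC$.

\textbf{The value.} Let $Y^*$ attain $\Phi(\theta)$. Then $U_0(Y^*/16\,|\,v^\theta)\le1$. Choose $t\in[0,1]$ so that $Y=Y^*/16+tx$ has $U_0(Y|v^\theta)=1$. It sells product $i\in I$ at rate at most $2\mu u_i\cdot\frac32x_i\le c_i/2$. By \eqref{eq:F},
\begin{equation}\label{eq:Vlow}
V_\theta(c')\ge z+z\big(\tfrac1{16}\Phi(\theta)-|F(\theta,x)|\big)\qquad\text{for all }c'\ge c/2.
\end{equation}
Moreover, $\E|F(\theta,x)|\le\Delta'+\varepsilon(\sum_iu_ix_i)^{1/2}\le\Delta'+\varepsilon$. This proves the bound on $\E V_\theta$.

\textbf{Non-degeneracy.} For every $\theta$, we have $\Phi(\theta)\ge0$ and $|F(\theta,x)|\le\Delta'+\varepsilon N$. Also $F(\theta,Y)\le\varepsilon N^3$ for all $Y\in\cC$ with $Y_0\le1$. By \eqref{eq:F} and \eqref{eq:Vlow}, the values of $V_\theta$ on $\{c'\ge c/2\}$ lie in an interval of length $h=N^6/\sqrt T$.

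Let $\lambda$ be a supergradient of $V_\theta$ at $c$, which is a bid-price vector. Let $0<\|e\|\le1/(2M)$, and put $s=2N^{13}\|e\|\le1$. Then $c\pm e/s\ge c/2$. Concavity gives $V_\theta(c+e)\ge V_\theta(c)-sh$ and $\lambda\cdot e\le sh$. Assumption \ref{ass}(ii) follows, because
\[
2sh=4N^{19}\|e\|/\sqrt T\le N^{20}\big(\|e\|^2+1/T\big).
\]

\subsection{Proof of Lemma \ref{lem:policy}}
\textbf{Independent clocks.} Give each product $i$ a Poisson clock of rate $v_i^\theta$, and give the no-purchase option a clock of rate $1$. In period $t$, run the clocks of $S_t\cup\{0\}$ until one rings, and keep the other clocks paused. By memorylessness, the clock that rings has the MNL law, and the period lasts for an expected time $\varphi(0,S_t|v^\theta)$. Let $Y_i$ be the total running time of clock $i$. Then $Y\in\cC$, and the expected sales of $i$ and the expected number of no-purchases are $v_i^\theta\E[Y_i|\theta]$ and $\E[Y_0|\theta]$. By \eqref{eq:F}, the average revenue is
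\[
zT+z\,\E F(\theta,Y).
\]

For $i\in I$, let $\tau_i$ be the time of the $C_i$th ring of clock $i$. Let $\tau_0$ be the time of the $T$th ring of clock $0$. A feasible policy never offers a sold-out product. So $Y_i\le\tau_i$ for $i\in I\cup\{0\}$. For the same reason, $Y$ is determined by the following data $\mathcal D$: the first $C_i$ rings of each clock $i\in I$, the other clocks, and the policy's randomness.

Put $\hat\theta=\E[\theta|\mathcal D]$. Its $i$th coordinate depends only on $\tau_i$. So the coordinates are independent and have mean zero, \emph{whatever the policy}. As $F$ is affine in $\theta$, we have $\E F(\theta,Y)=\E F(\hat\theta,Y)$.

\textbf{Passing to $\Phi$.} The function $\Phi$ is convex and nonnegative, $\Phi(0)=0$, and $|\Phi(\theta)-\Phi(\theta')|\le8\varepsilon\|\theta-\theta'\|_1$. Put
\[
\Theta=\max\Big\{1,\ \max_{i\in I\cup\{0\}}\frac{\tau_i}{8Tx_i}\Big\}.
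\]
Then $Y/(T\Theta)$ satisfies the caps, so $F(\hat\theta,Y)\le T\Theta\,\Phi(\hat\theta)$. Each $\tau_i$ has a Gamma distribution with mean at most $8Tx_i$ and shape at least $N^7$. Hence $\E[\Theta-1]\le(N+1)N^{-3.5}$. Since $\Phi(\hat\theta)\le8\varepsilon N$,
\begin{equation}\label{eq:toPhi}
\E F(\theta,Y)\le T\big(\E\Phi(\hat\theta)+\varepsilon\big).
\end{equation}

\textbf{The posterior means are small.} For $i\in I$, the variable $E_i=v_i^\theta\tau_i$ is a sum of $C_i$ independent standard exponentials. Bayes' rule gives
\[
\hat\theta_i=\tanh\Big(C_i\operatorname{artanh}\varepsilon_i-\frac{\varepsilon_iE_i}{1+\varepsilon_i\theta_i}\Big).
\]
Since $\varepsilon_i^2C_i\le7\alpha^2$,
\[
|\hat\theta_i|\le2\varepsilon_i^2C_i+2\varepsilon_i|E_i-C_i|\le14\alpha^2+6\alpha\,|E_i-C_i|/\sqrt{C_i}.
\]
We have $\PP[|E_i-C_i|>s\sqrt{C_i}]\le2e^{-s^2/8}$ for $s\le\sqrt{C_i}$. Taking $s=5\sqrt{\log N}$ gives $\PP[|\hat\theta_i|>1/64]\le N^{-2}$.

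Let $\hat\theta'$ be an independent copy of $\hat\theta$. Let $\tilde\theta$ be $\hat\theta-\hat\theta'$, clipped coordinatewise to $[-\frac1{32},\frac1{32}]$. By Jensen's inequality and the Lipschitz bound,
\[
\E\Phi(\hat\theta)\le\E\Phi(\hat\theta-\hat\theta')\le\E\Phi(\tilde\theta)+32\varepsilon/N.
\]
The coordinates of $\tilde\theta$ are independent, centered, and bounded by $1/32$. Applying convexity one coordinate at a time gives
\[
\E\Phi(\tilde\theta)\le\E\Phi(\theta/32)\le\tfrac1{32}\E\Phi(\theta).
\]
With \eqref{eq:toPhi} and $N\ge32$, this proves the lemma.

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}
\textbf{Lower bounds.} By linear programming duality, $\chi=\max\sum_iu_i$ over weightings. Fix an optimal $u$. Normalize an optimal fractional cover and delete products at random. This gives a random $S'\in\cS$ with $\PP[i\in S']=1/\chi$ for all $i$. Then $\E u(S')=1$, so $u(S')=1$ almost surely. Draw $g$ independently. Select $S'$ if $\sum_{i\in S'}\sqrt{u_i}\,g_i>0$, and $\emptyset$ otherwise. Then $f_i=1/(2\chi)$, $\Delta=0$, and $W=\sqrt{2\chi}/\sqrt{2\pi}=\sqrt{\chi/\pi}$.

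For (iii), give weight $1/b$ to each of the $bk$ products, and select the product with the largest $g_i$ in each group. Then $\Delta=0$ and $W=\sqrt{bk}\,\E\max_{i\le k}g_i\ge\sqrt{bk/\pi}$.

\textbf{Upper bounds.} For an event $\mathcal A$ of probability $y$, Jensen's inequality gives $|\E[g_i\mathbf 1(\mathcal A)]|\le y\sqrt{2\log(1/y)}$. Also $y\log(1/y)\le2y\log N+N^{-2}$. So for any weighting $u$ and any $y\in[0,1]^N$,
\begin{equation}\label{eq:ent}
\sum_i\sqrt{2u_iy_i\log(1/y_i)}\le\Big(4N\log N\sum_iu_iy_i+2\Big)^{1/2}.
\end{equation}
Taking $y=f$ completes (i), since $\sum_iu_if_i\le1$.

For (ii), extend each nonempty $S$ to a maximal assortment $\bar S$, and put $\bar\emptyset=\emptyset$. Let $d_i=\PP[i\in\bar S\setminus S]$, so that $\sum_iu_id_i\le\Delta$. Let $L=\{i:d_i<f_i\}$ and $y_i=\min\{d_i,f_i\}$. For $i\in L$, write $\mathbf 1(i\in S)=\mathbf 1(i\in\bar S)-\mathbf 1(i\in\bar S\setminus S)$. Then
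\[
W\le\E\Big[\sum_{i\in\bar S\cap L}g_i\sqrt{u_i/f_i}\Big]+\sum_i\sqrt{2u_iy_i\log(1/y_i)}.
\]
By \eqref{eq:ent}, the second sum is at most $\sqrt T\Delta+N\log N/\sqrt T+\sqrt2$.

For a fixed maximal assortment $B$, the sum over $B\cap L$ in the first term equals $s_Bg_B$. Here $g_B$ is standard Gaussian and $s_B^2=\sum_{i\in B\cap L}u_i/f_i$. As $\PP[i\in\bar S]\le2f_i$ on $L$, we have $\E s_{\bar S}^2\le2\sum_iu_i\le2\chi$. Also $\E\max_Bg_B^2\le4\log(2D)$. By the Cauchy--Schwarz inequality, the first term is at most $\sqrt{8\chi\log(2D)}$. This proves (ii).

\end{document}
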